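\documentclass[envcountsect,envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\pagestyle{headings}
\title{Almost Disjoint CNF Formulas\\ Are Hard for Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A CNF formula is {\em linear} if no two of its clauses share more than one variable. We prove that, for large $k$, every unsatisfiable linear $k$-CNF formula requires general resolution refutations of size $2^{2^{\Omega(k)}}$. This confirms a conjecture of Scheder, who proved such a bound for treelike resolution. Nothing is assumed about expansion or about the size of the formula, and the result extends to any fixed bound on the number of shared variables.

For formulas with $2^{O(k)}$ clauses, we also obtain doubly exponential bounds for polynomial calculus over every field, for sum-of-squares, and for semantic cutting planes. For linear formulas with $(4+o(1))^k$ clauses, which is essentially the least possible number, our bound for resolution, polynomial calculus and sum-of-squares is
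$$2^{2^{(1-o(1))k}}\ ,$$
and this is optimal up to the $o(1)$ term.
\end{abstract}

\section{Introduction}

Suppose you may pick any unsatisfiable $k$-CNF formula you like. How long will it take you to convince a skeptic that it is unsatisfiable? Not long: if you pick all $2^k$ clauses over $k$ variables, the proof is hardly longer than the formula. Now suppose the skeptic insists on a {\em linear} formula, one in which two clauses never share more than one variable. You are still free to use as many variables and clauses as you want, and to design them around the proof you have in mind. Can you keep the proof short?

It takes some work to meet the skeptic's demand at all. Porschen, Speckenmeyer and Zhao~\cite{PSZ09} constructed unsatisfiable linear $k$-CNF formulas whose size is a tower function of $k$. Scheder~\cite{Sch08} showed that the smallest ones have $4^k$ clauses, up to a factor polynomial in $k$, as do the smallest non-2-colorable linear $k$-uniform hypergraphs studied by Erd\H{o}s and Lov\'asz~\cite{EL75}. His formulas have random signs and are unsatisfiable by a counting argument. He asked for an explicit construction.

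In a later paper~\cite{Sch10}, Scheder gave a reason why this is difficult: every {\em treelike} resolution refutation of a linear $k$-CNF formula has size $2^{\Omega(2^{k/2})}$. He conjectured that the complexity of general resolution is doubly exponential, too. General resolution may reuse the clauses it derives, and this makes it exponentially stronger than treelike resolution. In particular, the treelike bound leaves room for a small recursive construction whose unsatisfiability follows from a chain of reusable lemmas.

We prove the conjecture. The usual route to such a bound, which works for random formulas~\cite{CS88}, leads from expansion to width and from width to size~\cite{BW01}. Neither step is available here. A linear formula need not expand: it may contain a projective plane, with about $k^2$ clauses on as many variables. Moreover, the relation between width and size is void when the number of variables exceeds the square of the width.

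We then turn to formulas of singly exponential size, the ones that one would like to construct. Random formulas are known to be hard for polynomial calculus~\cite{AR03}, for sum-of-squares~\cite{Gri01,Scho08} and, at logarithmic clause width, for cutting planes~\cite{FPPR22,HP17,Sok24}. We show that {\em every} unsatisfiable linear formula of singly exponential size is hard for all three systems.

\subsection{Notation and Terminology}

A $k$-CNF formula is a set of clauses, each consisting of exactly $k$ literals on distinct variables. We write $\vbl(\cdot)$ for the set of variables of a clause or of a set of clauses. The {\em degree} of a variable is the number of clauses in which it occurs. Following~\cite{Sch08}, a formula $F$ is {\em $\ell$-disjoint} if any two of its clauses share fewer than $\ell$ variables, so linear means $2$-disjoint. For a set $Z$ of variables, put
$$F[Z]:=\{C\in F : |\vbl(C)\cap Z|\ge \ell\}\ .$$
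In an $\ell$-disjoint formula, $\ell$ variables determine at most one clause. Hence
\begin{equation}\label{growth}
|F[Z]|\le |Z|^\ell \quad\text{for every } Z\ .
\end{equation}
For a partial assignment $\rho$, the formula $F|_\rho$ arises by deleting the satisfied clauses and the false literals.

A {\em resolution refutation} of $F$ is a sequence of clauses, called lines, that ends with the empty clause. Each line belongs to $F$ or is the resolvent $A\cup B$ of two earlier lines $A\cup\{x\}$ and $B\cup\{\bar x\}$. A {\em semantic cutting planes refutation} is a sequence of linear inequalities with real coefficients that ends with $0\ge1$. Each line is implied, on $0/1$ assignments, by one clause of $F$ or by two earlier lines. In both systems the {\em size} is the number of lines.

For the algebraic systems, a monomial is a product of literals, which take values in $\{0,1\}$, and polynomials are kept multilinear. By the degree of a monomial we mean the number of its variables. A clause $C$ is encoded by the monomial $I_C$ that equals $1$ exactly when $C$ is false. A {\em polynomial calculus refutation} over a field derives $1$ from the polynomials $I_C$ and $x+\bar x-1$ by linear combinations and multiplications by literals. (This is the version known as PCR.) A {\em sum-of-squares refutation} is an identity of real polynomials
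\begin{equation}\label{sos}
-1=\sum_i f_i^2+\sum_{C\in F} g_C I_C
\end{equation}
valid for all $0/1$ assignments. In these two systems the {\em size} is the total number of monomials.

Throughout, every parameter other than $k$ is fixed, and $k$ is sufficiently large in terms of the fixed parameters.

\subsection{Results}

Our main theorem applies to formulas of arbitrary size.

\begin{theorem}\label{main}
Fix $\ell\ge2$. For sufficiently large $k$, every resolution refutation of an $\ell$-disjoint $k$-CNF formula has size at least
$$2^{2^{k/(50\ell^3)}}\ .$$
\end{theorem}

We have not optimized the constant. The proof uses nothing about the formula except~(\ref{growth}). It therefore applies, with $\ell=2$, to the formula stating that a linear $k$-uniform hypergraph is $2$-colorable, which has two clauses per edge. With $\ell=3$ it applies to the {\em weakly linear} formulas of~\cite{Sch10}, in which two clauses share at most one literal.

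The smallest unsatisfiable $\ell$-disjoint $k$-CNF formulas have $2^{k\ell/(\ell-1)}$ clauses, up to a polynomial factor~\cite{Sch08}. For formulas whose size is at most a fixed power of this, we can handle stronger systems. For $b\ge1$ let
$$\kappa(b):=-\log_2\left(1-2^{-b}\right)\in(0,1]\ .$$

\begin{theorem}\label{algebraic}
Fix $\ell\ge 2$, $b\ge1$ and $\epsilon>0$. For sufficiently large $k$, let $F$ be an $\ell$-disjoint $k$-CNF formula with at most $2^{bk\ell/(\ell-1)}$ clauses. Then every refutation of $F$ in resolution, in polynomial calculus over any field, or in sum-of-squares has size at least
$$2^{2^{(\kappa(b)-\epsilon)k/(\ell-1)}}\ .$$
\end{theorem}

The function $\kappa$ is continuous and $\kappa(1)=1$. So for formulas with $2^{(1+o(1))k\ell/(\ell-1)}$ clauses, the bound reads $2^{2^{(1-o(1))k/(\ell-1)}}$. This is tight up to the $o(1)$ term. Indeed, the formulas of~\cite{Sch08} have that many clauses and $n=\poly(k)2^{k/(\ell-1)}$ variables, and exhaustive search refutes them in size $2^{O(n)}$ in each of the three systems.

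\begin{theorem}\label{cp}
For all $\ell\ge2$ and $a\ge1$ there is a $c>0$ such that, for sufficiently large $k$, every semantic cutting planes refutation of an $\ell$-disjoint $k$-CNF formula with at most $2^{ak}$ clauses has size at least $2^{2^{ck}}$.
\end{theorem}

Thus an unsatisfiable linear formula with $m=2^{O(k)}$ clauses, however it is constructed, needs refutations of size $2^{m^{\Omega(1)}}$ in all four systems.

\section{A Lower Bound for Resolution}

We walk through a refutation, starting at the empty clause, and maintain an assignment that falsifies the current line, as in Pudl\'ak's game~\cite{Pud00}. As in Beck's algorithm for the Local Lemma~\cite{Beck91}, we begin with a random assignment and repair the clauses on which it does badly. We repair only those near the current line, and undo the repairs when we move on. The danger is that the flipped variables of the current line cannot be restored, so flips may pile up along the walk. We control this with exponential weights, in the manner of Erd\H{o}s and Selfridge~\cite{ES73}, placed on the lines of the refutation itself.

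Let $F$ be a $k$-CNF formula satisfying~(\ref{growth}), and put
$$t:=\left\lceil 2^{k/(50\ell^3)}\right\rceil,\qquad s:=t^{4\ell+1},\qquad w:=10st,\qquad M:=t^{7\ell^3}\ .$$
For large $k$, the number $t$ exceeds any fixed polynomial in $k$, and
\begin{equation}\label{M}
M\,2^{-k/6}\le 1/4\ .
\end{equation}
Assume that $F$ has a resolution refutation with $S\le 2^t$ lines. A line $K$ is {\em wide} if it has at least $w$ literals, and {\em narrow} otherwise. If $K$ is narrow, let $K^\circ:=\vbl(K)$. If it is wide, let $K^\circ$ be a fixed set of $w$ of its variables. A set of variables is {\em small} if it is covered by at most $t^2+1$ of the sets $K^\circ$.

For a set $\Phi$ of variables and a variable $y$, define
$$W(\Phi):=\sum_K 2^{|K^\circ\cap\Phi|/s},\qquad
W_y(\Phi):=\sum_{K:\,y\in K^\circ}2^{|K^\circ\cap\Phi|/s}\ ,$$
where $K$ ranges over the lines. Both are monotone in $\Phi$, and adding at most $s$ variables to $\Phi$ at most doubles them. Put
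$$\theta:=\frac{S}{44t},\qquad H(\Phi):=\{y: W_y(\Phi)>\theta\}\ .$$
We call $\Phi$ {\em tame} if it has an ordering $y_1,y_2,\dots$ with $W_{y_i}(\{y_1,\dots,y_{i-1}\})\le4\theta$ for all $i$. By monotonicity, subsets of tame sets are tame.

\begin{lemma}\label{tame}
Let $\Phi$ be tame and $|\Phi|\le w+s$. Then $|K^\circ\cap\Phi|<w/4$ for every line $K$, and $H(\Phi)$ is covered by at most $t^2$ of the sets $K^\circ$.
\end{lemma}

\begin{proof}
Adding $y_i$ increases $W$ by at most $(2^{1/s}-1)4\theta\le4\theta/s$. Hence
$$W(\Phi)\le S+11st\cdot 4\theta/s=2S\le 2^{t+1}\ ,$$
and so $|K^\circ\cap\Phi|\le s(t+1)<w/4$ for every $K$.

Since $\sum_yW_y(\Phi)\le wW(\Phi)\le 2wS$, we have $|H(\Phi)|\le88wt$. Draw $t^2$ lines independently, each with probability proportional to its term in $W(\Phi)$. One draw covers a given $y\in H(\Phi)$ with probability at least $\theta/(2S)=1/(88t)$. The expected number of uncovered elements of $H(\Phi)$ is therefore at most $88wt\,e^{-t/88}<1$.
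\qed
\end{proof}

Given a total assignment $\alpha$, call a clause of $F$ {\em good} if $\alpha$ satisfies at least $k/4$ of its literals, and {\em bad} otherwise. For a set $Z$ of variables, let
$$N(Z):=Z\cup\vbl(F[Z])\ .$$
By~(\ref{growth}), $|N(Z)|\le(k+1)|Z|^\ell$. For a set $Y$ of variables, a set $\mathcal B$ of bad clauses is {\em $Y$-closed} if it contains every bad clause of
$$F\bigl[N(Y\cup\vbl(\mathcal B))\bigr]\ .$$
The set of all bad clauses is $Y$-closed, and so is any intersection of $Y$-closed sets. Thus there is a least $Y$-closed set, which we denote by $\cl(Y)$. It is monotone in $Y$.

\begin{lemma}\label{alpha}
There is an assignment $\alpha$ such that
\begin{enumerate}
\item[(a)] in every wide line $K$, at least $w/4$ literals with variables in $K^\circ$ are true;
\item[(b)] $|\vbl(\cl(Y))|\le s$ for every small set $Y$;
\item[(c)] $\cl(H(\emptyset))=\emptyset$.
\end{enumerate}
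\end{lemma}

\begin{proof}
Choose $\alpha$ uniformly at random. By Hoeffding's inequality, (a) fails with probability at most $2^te^{-w/8}\le1/4$.

For (b), fix a small set $Y$. Call a sequence $B_1,B_2,\dots$ of clauses a {\em chain} if, with $U_i:=\vbl(\{B_1,\dots,B_i\})$ and $U_0:=\emptyset$, we always have
$$B_{i+1}\in F\bigl[N(Y\cup N(U_i))\bigr]\setminus F[U_i]\ .$$
This notion does not depend on $\alpha$. For $i<t^4$ we have
\begin{align*}
|N(U_i)|&\le(k+1)(kt^4)^\ell\le s\ ,\\
|Y\cup N(U_i)|&\le(t^2+1)w+s\le 11t^{6\ell}\ ,\\
|N(Y\cup N(U_i))|&\le (k+1)11^\ell t^{6\ell^2}\le t^{7\ell^2}\ .
\end{align*}
So there are at most $M$ choices for $B_{i+1}$. Each has fewer than $\ell$ variables in $U_i$. Conditioned on the values of $\alpha$ on $U_i$, it is therefore bad with probability at most $e^{-k/8+O(\ell)}\le2^{-k/6}$, again by Hoeffding's inequality. By~(\ref{M}), a chain of $t^4$ bad clauses exists with probability at most $4^{-t^4}$.

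Suppose there is none. Take a longest chain of bad clauses, of length $i<t^4$, and let $\mathcal B$ be the set of bad clauses in $F[U_i]$. Then $\vbl(\mathcal B)\subseteq N(U_i)$. As the chain cannot be extended by a bad clause, $\mathcal B$ is $Y$-closed. Hence $|\vbl(\cl(Y))|\le|N(U_i)|\le s$. By monotonicity it suffices to consider the at most $S^{t^2+1}$ unions of $t^2+1$ sets $K^\circ$. Thus (b) fails with probability at most $2^{t^3+t}4^{-t^4}\le1/4$.

Finally, $H(\emptyset)$ does not depend on $\alpha$, and it is small by Lemma~\ref{tame}. Property (c) holds unless one of the at most $M$ clauses of $F[N(H(\emptyset))]$ is bad. By~(\ref{M}), this has probability at most $1/4$.
\qed
\end{proof}

Fix such an $\alpha$, and let $\alpha^\Phi$ be the assignment obtained from it by flipping the variables in $\Phi$. A {\em position} is a triple $(K,Y,\Phi)$, consisting of a narrow line $K$, a small set $Y\supseteq\vbl(K)$ and a tame set $\Phi\subseteq\vbl(K)\cup\vbl(\cl(Y))$, such that
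\begin{enumerate}
\item[(P1)] $\alpha^\Phi$ falsifies $K$;
\item[(P2)] $\alpha^\Phi$ satisfies every clause of $\cl(Y)$;
\item[(P3)] every good clause has a literal that is true under $\alpha$ and whose variable is not in $\Phi$;
\item[(P4)] $W_y(\Phi)\le2\theta$ for all $y\notin Y$.
\end{enumerate}

\begin{lemma}\label{step}
If $(K,Y,\Phi)$ is a position and $K$ is the resolvent of two earlier lines, then there is a position $(K',Y',\Phi')$ in which $K'$ is one of these two lines.
\end{lemma}

\begin{proof}
Let $x$ be the resolved variable. By (P1), $\alpha^\Phi$ falsifies one of the two lines. Call it $K'$, and note that $\vbl(K')\subseteq\vbl(K)\cup\{x\}$. By Lemma~\ref{alpha}(b) we have $|\Phi|\le w+s$, so Lemma~\ref{tame} applies. Together with Lemma~\ref{alpha}(a), it shows that $\alpha^\Phi$ satisfies every wide line. Hence $K'$ is narrow, and
$$Y':=\vbl(K')\cup H(\Phi)$$
is small. Put
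$$Z:=Y\cup\vbl(\cl(Y)),\qquad D:=\vbl(\cl(Y'))\setminus\bigl(N(Z)\cup\{x\}\bigr)\ .$$
Then $\Phi\subseteq Z$ and $|D|\le s$. Let $\Psi$ be a uniformly random subset of $D$, and let
$$\Phi':=(\Phi\cup\Psi)\cap\bigl(\vbl(K')\cup\vbl(\cl(Y'))\bigr)\ .$$

Three of the requirements hold for every $\Psi$. First, $D$ is disjoint from $\vbl(K')$, so $\alpha^{\Phi'}$ and $\alpha^\Phi$ agree on $K'$. This gives (P1). Second, every $y\notin Y'$ has $W_y(\Phi')\le2W_y(\Phi)\le2\theta$, which is (P4). Third, every $y\in\Psi$ lies outside $Y$, so $W_y(\Phi\cup\Psi)\le2W_y(\Phi)\le4\theta$. Listing $\Psi$ after $\Phi$ shows that $\Phi\cup\Psi$ is tame, and hence so is $\Phi'$.

For (P2), let $B\in\cl(Y')$. If $B\in\cl(Y)$, then $\vbl(B)\subseteq Z$. So $\alpha^{\Phi'}$ and $\alpha^\Phi$ agree on $B$, and $B$ stays satisfied. Otherwise $B\notin F[N(Z)]$, because $B$ is bad and $\cl(Y)$ is $Y$-closed. Then at least $k-\ell$ variables of $B$ lie in $D$. Thus $B\in F[D]$, and $\alpha^{\Phi'}$ falsifies $B$ with probability at most $2^{\ell-k}$.

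For (P3), let $C$ be a good clause. If $C\in F[Z]$, then $\vbl(C)\subseteq N(Z)$. So $\Psi$ misses $C$, and the literal that worked for $\Phi$ still works. Otherwise $C$ has fewer than $\ell$ variables in $\Phi$. If moreover $C\notin F[D]$, then it has fewer than $2\ell\le k/4$ variables in $\Phi'$, and (P3) holds for it. If $C\in F[D]$, then (P3) fails for $C$ only if at least $k/4-\ell$ specified variables all belong to $\Psi$. This has probability at most $2^{\ell-k/4}$.

So only clauses of $F[D]$ can violate (P2) or (P3), and there are at most $s^\ell\le M$ of them. By~(\ref{M}), $M2^{\ell-k/4}<1$. Hence some choice of $\Psi$ works.
\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}.}
By Lemma~\ref{alpha}(c), the empty clause together with $Y=H(\emptyset)$ and $\Phi=\emptyset$ is a position. Applying Lemma~\ref{step} repeatedly, we reach a position $(K,Y,\Phi)$ with $K\in F$. If $K$ is good, then $\alpha^\Phi$ satisfies it by (P3). If $K$ is bad, then $K\in\cl(Y)$ because $\vbl(K)\subseteq Y$, and $\alpha^\Phi$ satisfies it by (P2). Both contradict (P1). Hence every refutation has more than $2^t$ lines.
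\qed

\section{A Sharper Bound for Small Formulas}

An $\ell$-disjoint formula can contain sets of clauses that expand poorly. We show that, if the formula has singly exponential size, it contains so few minimal ones that a random partial assignment destroys all of them up to an exponential size.

Given $0<\delta<1/2$, call a set $G\subseteq F$ {\em dense} if $|\vbl(G)|<(1-\delta)k|G|$. Call it {\em critical} if it is dense and has no dense proper subset.

\begin{lemma}\label{count}
Fix $\ell\ge 2$, $a\ge1$ and $\delta$. For large $k$, let $F$ be an $\ell$-disjoint $k$-CNF formula with at most $2^{ak}$ clauses. Then every critical set $G$ has $|\vbl(G)|\ge(1-2\delta)k|G|$, and for each $j\ge 1$ the number of critical sets of $j$ clauses is at most
$$\left(2^{\delta k}j^{\ell-1}\right)^j\ .$$
\end{lemma}

\begin{proof}
Let $G$ be critical, $|G|=j$ and $C\in G$. Since $G\setminus\{C\}$ is not dense, more than $\delta k$ variables of $C$ occur in other clauses of $G$. For each of these variables pick one other clause of $G$ containing it, and call the picked clauses the {\em partners} of $C$. No clause is picked $\ell$ times, so $C$ has at least $\delta k/\ell$ partners. In particular $j\ge1/\delta$, and
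$$|\vbl(G)|\ge(1-\delta)k(j-1)\ge(1-2\delta)kj\ .$$

Mark each clause of $G$ independently with probability $k^{-1/2}$. Let $G_0$ consist of the marked clauses and of the clauses with fewer than $\ell$ marked partners. By the Chernoff bound, a clause is of the second kind with probability $e^{-\Omega(\sqrt k)}\le k^{-1/2}$. So for some outcome, $|G_0|\le2j/\sqrt k$. Distinct partners were picked for distinct variables, and therefore $G\subseteq F[\vbl(G_0)]$.

There are at most $(|F|+1)^{2j/\sqrt k}\le2^{4aj\sqrt k}$ possible sets $G_0$. By~(\ref{growth}), each leaves at most $\binom{(kj)^\ell}{j}\le(ek^\ell j^{\ell-1})^j$ possibilities for $G$. Finally, $ek^\ell2^{4a\sqrt k}\le2^{\delta k}$.
\qed
\end{proof}

We want to assign as many variables as possible while leaving every unsatisfied clause long. For this we first reduce the degrees, by the argument with frequent variables from~\cite{Sch08}.

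\begin{lemma}\label{trim}
Let $F$ be an $\ell$-disjoint $k$-CNF formula with $m$ clauses. One can delete $\ell-1$ literals from each clause so that afterwards all degrees are at most $(km)^{1-1/\ell}$.
\end{lemma}

\begin{proof}
Call a variable frequent if its degree exceeds $(km)^{1-1/\ell}$. There are at most $(km)^{1/\ell}$ such variables. Remove them from all clauses that contain fewer than $\ell$ of them. A clause that still contains a frequent variable $x$ contains $\ell-1$ further ones, and together with $x$ these determine the clause. So the degree of $x$ is now at most $(km)^{(\ell-1)/\ell}$. Make the remaining deletions arbitrarily.
\qed
\end{proof}

We use the Lov\'asz Local Lemma~\cite{EL75} together with its standard bound on conditional probabilities.

\begin{lemma}[{\cite[Theorems 1.1 and 2.1]{HSS11}}]\label{lll}
Let $\mathcal E_1,\dots,\mathcal E_m$ be events determined by independent random variables, each sharing variables with at most $q$ others. Let $\mathcal N$ be the event that none of them occurs. If $0<z<1$ and $\Pr[\mathcal E_i]\le z(1-z)^q$ for all $i$, then $\Pr[\mathcal N]>0$. Moreover, every event $\mathcal A$ that shares variables with at most $q'$ of the $\mathcal E_i$ has $\Pr[\mathcal A\mid\mathcal N]\le(1-z)^{-q'}\Pr[\mathcal A]$.
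\end{lemma}

A CNF formula is {\em $r$-expanding} if, for every set of $j\le r$ of its clauses, at least $j$ variables occur in exactly one clause of the set.

\begin{lemma}\label{restrict}
Fix $\ell\ge2$, $b\ge1$, $0<\gamma<\kappa(b)$, and then a sufficiently small $\delta>0$. For large $k$, let $F$ be an $\ell$-disjoint $k$-CNF formula with at most $2^{3bk}$ clauses and all degrees at most $\Delta:=k^22^{bk}$. Put $r:=\lfloor2^{(\gamma-4\delta)k/(\ell-1)}\rfloor$. There is a random partial assignment $\rho$ such that
\begin{enumerate}
\item[(a)] for any $d$ literals on distinct variables, the probability that $\rho$ makes none of them true is at most $2^{-\gamma d}$;
\item[(b)] $F|_\rho$ is $r$-expanding with probability greater than $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<\sigma<2^{-b}$ with $1-\sigma<2^{-\gamma}$. Independently for each variable, set it to $0$ with probability $\sigma$, set it to $1$ with probability $\sigma$, and otherwise leave it unassigned. Let $\mathcal E_C$ be the event that more than $(1-3\delta)k$ literals of $C$ become false. If $h$ denotes the binary entropy function, then
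$$\Pr[\mathcal E_C]\le\left(2^{h(3\delta)}\sigma^{1-3\delta}\right)^k\le2^{-(b+\delta)k}\ ,$$
provided $\delta$ is small enough. Lemma~\ref{lll} applies with $q=k\Delta$ and $z=1/q$, because $z(1-z)^q\ge 2^{-bk}/(4k^3)$. Let $\rho$ be our partial assignment conditioned on avoiding all $\mathcal E_C$.

The event in (a) shares variables with at most $d\Delta$ of the $\mathcal E_C$. Its conditional probability is thus at most $(1-\sigma)^d4^{d/k}\le2^{-\gamma d}$.

Say that $G\subseteq F$ {\em survives} if $\rho$ satisfies none of its clauses. By (a), this has probability at most $2^{-\gamma|\vbl(G)|}$. By Lemma~\ref{count}, and since $\gamma<1$, some critical set of at most $r$ clauses survives with probability at most
$$\sum_{j=1}^r\left(2^{\delta k}\,r^{\ell-1}\,2^{-\gamma(1-2\delta)k}\right)^j\le\sum_{j\ge1}2^{-\delta kj}<\frac12\ .$$
Suppose none does, and let $G$ be a surviving set of $j\le r$ clauses. Then $G$ is not dense. Hence at least $2|\vbl(G)|-kj\ge(1-2\delta)kj$ of the $kj$ occurrences of variables in $G$ belong to variables that occur only once in $G$. Since no $\mathcal E_C$ holds, at least $3\delta kj$ occurrences belong to unassigned variables. So at least $\delta kj\ge j$ unassigned variables occur exactly once.
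\qed
\end{proof}

Expanding formulas are known to require high degree.

\begin{lemma}\label{degree}
Let $G$ be an $r$-expanding CNF formula, $r\ge3$.
\begin{enumerate}
\item[(a)] Every polynomial calculus refutation of $G$, over any field, has degree greater than $r/2$.
\item[(b)] There is no identity~(\ref{sos}) for $G$ in which $2\deg f_i\le r/3$ and $\deg g_C+|C|\le r/3$ for all $i$ and $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a theorem of Alekhnovich and Razborov~\cite{AR03}. It is also the case of~\cite[Theorem 3.8]{MN15} in which all clusters are single clauses and single variables. For (b) we recall the argument of Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Scho08}.

Let $\chi_T:=\prod_{x\in T}(1-2x)$. For $C\in G$ choose the sign $\eta_C$ so that $\eta_C\chi_{\vbl(C)}I_C=-I_C$. For $A\subseteq G$, let $T(A)$ be the set of variables that occur in an odd number of clauses of $A$. Expansion gives $|T(A)|\ge|A|$ whenever $|A|\le r$. Define a linear functional $\Lambda$ on polynomials of degree at most $r/3$ by
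$$\Lambda(\chi_T):=\begin{cases}\prod_{C\in A}\eta_C&\text{if }T=T(A)\text{ with }|A|\le r/3,\\ 0&\text{otherwise.}\end{cases}$$
Expansion, applied to symmetric differences, shows that $A$ is unique. It also shows that if $T$, $U$ and $T\triangle U$ have size at most $r/3$, and two of them are represented in this way, then so is the third. For such sets, therefore,
$$\Lambda(\chi_T)\ne0\quad\Longrightarrow\quad\Lambda(\chi_T\chi_U)=\Lambda(\chi_T)\Lambda(\chi_U)\ .$$
Taking $T=\vbl(C)$ gives $\Lambda(g_CI_C)=\Lambda(\eta_C\chi_Tg_CI_C)=-\Lambda(g_CI_C)$, so $\Lambda(g_CI_C)=0$. Furthermore, $\Lambda(\chi_T\chi_U)\ne0$ is an equivalence relation on sets of size at most $r/6$. On the class of $T_0$ we have $\Lambda(\chi_T\chi_U)=\Lambda(\chi_T\chi_{T_0})\Lambda(\chi_U\chi_{T_0})$. Thus $\Lambda(f_i^2)$ is a sum of squares, one for each class. Applying $\Lambda$ to~(\ref{sos}) now gives $-1\ge0$.
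\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{algebraic}.}
We may assume $\epsilon<\kappa(b)$. Put $\gamma:=\kappa(b)-\epsilon/2$, and take $\delta\le\epsilon/16$ small enough for Lemma~\ref{restrict}. Lemma~\ref{trim} turns $F$ into an $\ell$-disjoint $k'$-CNF formula $F'$, where $k'=k-\ell+1$. It has at most $2^{3bk'}$ clauses, and its degrees are at most $k2^{bk}\le (k')^22^{bk'}$. Let $r$ and $\rho$ be given by Lemma~\ref{restrict} for $F'$, and put $d:=\lfloor r/10\rfloor$.

We finish by the restriction method of~\cite{BP96}. Suppose $F$ has a refutation of size at most $2^{\gamma d-1}$ in one of the three systems. A clause disappears if one of its literals becomes true, and a monomial disappears if the negation of one of its literals does. By Lemma~\ref{restrict}(a), with probability at least $1/2$ all clauses or monomials of the refutation with $d$ or more variables disappear. So there is a $\rho$ for which this happens and $F'|_\rho$ is $r$-expanding.

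We obtain a refutation of $F|_\rho$ whose clauses or monomials have fewer than $d$ variables. If it is a resolution refutation, replacing each line $K$ by $I_K$ and simulating the steps turns it into a polynomial calculus refutation of degree at most $d$. Every clause of $F|_\rho$ contains a clause of $F'|_\rho$, so its monomial is a multiple of the monomial of that clause. Hence we also have a refutation of $F'|_\rho$. Since $2d\le r/3$ and $d+k\le r/3$, it contradicts Lemma~\ref{degree}.

Finally, $r\ge\lfloor 2^{(\kappa(b)-3\epsilon/4)k'/(\ell-1)}\rfloor$, so $\gamma d-1\ge2^{(\kappa(b)-\epsilon)k/(\ell-1)}$ for large $k$.
\qed

\section{A Lower Bound for Cutting Planes}

We use the bottleneck counting method of Haken and Cook~\cite{HC99}, which Sokolov~\cite{Sok24} applied to random formulas. There the variables are split into two blocks so that almost every clause has many variables in both. For our formulas, every such split may leave an unsatisfiable subformula inside one block. We therefore use a larger constant number of blocks and let each clause choose its own two. Lemma~\ref{count} takes the place of the expansion of a random formula.

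Let $F$ be as in Theorem~\ref{cp}, and put
$$R:=\lceil2^{2a+4}\rceil,\qquad\delta:=\frac1{8R},\qquad s:=\left\lfloor2^{\delta k/(2\ell)}\right\rfloor\ .$$
Partition the variables at random into blocks $V_1,\dots,V_R$. The probability that some clause has more than $k/2$ variables in one block is at most $2^{ak}R\,2^kR^{-k/2}<1$. Fix a partition for which this does not happen. Then every clause has two blocks that each contain at least $k/(2R)=4\delta k$ of its variables. Choose two such blocks and call them its {\em owners}.

An assignment $x\in\{0,1\}^{V_i}$ {\em hits} a clause $C$ if $V_i$ is an owner of $C$ and $x$ falsifies all literals of $C$ on $V_i$. We call $x$ {\em typical} if there is no dense set of at most $s$ clauses all of which are hit by $x$.

\begin{lemma}\label{typical}
Let $x\in\{0,1\}^{V_i}$ be uniformly random. If $G\subseteq F$ and $|\vbl(G)|\ge(1-2\delta)k|G|$, then $x$ hits all clauses of $G$ with probability at most $2^{-2\delta k|G|}$. Moreover, $x$ is typical with probability at least $3/4$.
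\end{lemma}

\begin{proof}
We may assume that $V_i$ owns all clauses of $G$. Then $G$ has at least $4\delta k|G|$ occurrences of variables in $V_i$. At most $k|G|-|\vbl(G)|\le2\delta k|G|$ of them are repetitions. So hitting all of $G$ prescribes at least $2\delta k|G|$ values. By Lemma~\ref{count}, the probability that $x$ hits all clauses of some critical set of size at most $s$ is therefore at most $\sum_{j\ge1}(2^{\delta k}s^{\ell-1}2^{-2\delta k})^j\le1/4$.
\qed
\end{proof}

Let $A_i\subseteq\{0,1\}^{V_i}$, for $1\le i\le R$, be sets of typical assignments. A {\em $q$-cover} of an inequality gives each $x\in A_i$, for each $i$, a list $L_i(x)$ of at most $q$ clauses hit by $x$, with the following property. Whenever $(x_1,\dots,x_R)\in A_1\times\dots\times A_R$ violates the inequality, some clause lies in two of the lists $L_1(x_1),\dots,L_R(x_R)$. A cover remains a cover when the sets $A_i$ shrink.

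\begin{lemma}\label{shrink}
Suppose a linear inequality has a $2s$-cover. Then it has an $s$-cover after we remove from each $A_i$ at most a $2^{-s-2}$ fraction of $\{0,1\}^{V_i}$.
\end{lemma}

\begin{proof}
We shorten the lists one block at a time. Fix $i$. Call $y\in\prod_{j\ne i}A_j$ {\em open} if the lists $L_j(y_j)$, $j\ne i$, are pairwise disjoint, and let $L(y)$ be their union. Thus $|L(y)|\le2sR$. The cover property says precisely that $L_i(x)$ meets $L(y)$ whenever $y$ is open and $(x,y)$ violates the inequality. Violation has the form $f(x)+g(y)>0$. Order the open $y$ by decreasing $g(y)$, breaking ties arbitrarily. For each $x$, the open $y$ for which $(x,y)$ violates the inequality then form an initial segment.

For $x\in A_i$, select clauses $C_1,C_2,\dots$ as follows. Take the first open $y$ for which $L(y)$ contains no clause selected so far. If there is no such $y$, or if $(x,y)$ satisfies the inequality, stop. Otherwise select a clause in $L_i(x)\cap L(y)$ and repeat. If this stops before $s$ clauses have been selected, replace $L_i(x)$ by the selected clauses. They meet $L(y)$ for all $y$ in the initial segment of $x$, so the cover property is preserved. If $s$ clauses are selected, remove $x$ from $A_i$.

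At every step, $y$ is determined by the clauses selected before. So at most $(2sR)^s$ sequences $C_1,\dots,C_s$ arise from the removed assignments. Each consists of distinct clauses that are all hit by a typical assignment, so they do not form a dense set. By Lemma~\ref{typical}, the removed assignments make up a fraction of at most $(2sR)^s2^{-2\delta ks}\le2^{-s-2}$.
\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{cp}.}
Suppose there is a refutation with at most $2^s$ lines. Let each $A_i$ initially consist of all typical assignments, and construct $s$-covers for the lines in order. If a line is implied by a clause $C$, give the list $\{C\}$ to the assignments that hit $C$, and the empty list to all others. If a line is implied by two earlier lines, then every assignment violating it violates one of these. Taking unions of their lists gives a $2s$-cover, and we apply Lemma~\ref{shrink}.

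At the end, each $A_i$ contains at least a $3/4-2^s2^{-s-2}=1/2$ fraction of $\{0,1\}^{V_i}$, and we have an $s$-cover of $0\ge1$. Choose $x_i\in A_i$ independently and uniformly. A fixed clause is hit by $x_i$ with probability at most $2\cdot2^{-4\delta k}$. So the probability that some $x_i$ hits a clause of $L_j(x_j)$ with $j\ne i$ is at most $2R^2s\,2^{-4\delta k}<1$. Hence there is a choice for which the $R$ lists are pairwise disjoint. This is impossible, since every assignment violates $0\ge1$. The theorem follows with $c=\delta/(3\ell)$.
\qed

\section{Conclusions and Open Problems}

For fixed $\ell$, the least resolution size of an unsatisfiable $\ell$-disjoint $k$-CNF formula is $2^{2^{\Theta(k)}}$. We determined the constant in the top exponent only among formulas with close to the minimum number of clauses. Does every unsatisfiable linear $k$-CNF formula need size $2^{2^{(1-o(1))k}}$, or can a larger formula have a much shorter refutation?

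Theorems~\ref{algebraic} and~\ref{cp} assume that the formula has singly exponential size. Can this assumption be dropped, as it can for resolution?

Finally, we have not answered the question of~\cite{Sch08,Sch10} whether unsatisfiable linear $k$-CNF formulas with $2^{O(k)}$ clauses can be constructed explicitly. Our results show that such formulas cannot come with short refutations in any of the four systems considered here. Is there a family of them with Frege refutations of size $2^{O(k)}$?

\end{document}
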